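# Coded Aperture Keyed Exposure Sensing with Binary Masks and $O(s\log(nB))$ Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coded aperture keyed exposure (CAKE) camera records $B$ frames of $n$ pixels in one snapshot on a regular grid of $m$ detectors. Harmany, Marcia and Willett proved that its sensing matrix has the restricted isometry property (RIP) of order $s$ when $m\gtrsim s^2\log(nB)$. The best published estimate for convolutions with fixed sampling locations is linear in $s$ but carries four logarithmic factors. We construct random binary masks for which $m\gtrsim s\log(nB)$ suffices at any fixed distortion, for all sparsities, array sizes and compression ratios. We prove the same bound for masks with flat spectra, with nearly quadratic dependence on the inverse distortion, and show that its order is optimal for them.

## I. Introduction

Compressed sensing recovers a sparse scene from few linear measurements. Its sharpest guarantees concern matrices with independent entries, which a snapshot camera cannot easily realize. A coded aperture applies a convolution, and a detector array samples the result on a fixed lattice. The CAKE architecture of Harmany, Marcia and Willett [1] also changes the aperture during the exposure, so that one snapshot encodes several frames. This paper asks how many detectors it needs.

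### A. Problem Formulation

Let $f_1,\dots,f_B$ be $n_1\times n_2$ frames, with $n=n_1n_2$, stacked into $f\in\mathbb R^N$, where $N=nB\ge2$. The camera measures
$$Af=S\sum_{t=1}^Bh_t*f_t .$$
Here $h_t$ is the $t$th mask, $*$ is circular convolution, and $S$ keeps every $d_i$th sample in direction $i$. We write $m_i=n_i/d_i$, $m=m_1m_2$ and $d=d_1d_2$. A mask is *binary* if its entries are $\pm\sqrt{d/n}$, modeling open and closed elements. Only the masks may be designed.

### B. Contributions

At fixed distortion, we replace $s^2$ by $s$ in the main theorem of [1], with no additional logarithmic or iterated logarithmic factor. The masks remain binary and independent between frames. Their entries are made dependent in order to suppress spectral peaks. We also prove two lower bounds, one of which applies to every choice of masks.

### C. Organization of the Paper

Section II recalls the RIP and diagonalizes $A$. Section III states the results and compares them with earlier work. Section IV constructs the masks, and Section V concludes. All proofs are in the Appendix.

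## II. Background

### A. Compressed Sensing

**Definition 1.** A matrix $A$ is $\mathrm{RIP}(s,\delta)$ if, for every $s$-sparse $f$,
$$(1-\delta)\|f\|_2^2\le\|Af\|_2^2\le(1+\delta)\|f\|_2^2.\tag{1}$$

If $A$ is $\mathrm{RIP}(2s,\delta)$ with $\delta<\sqrt2-1$, then $\ell_1$ minimization stably recovers every $s$-sparse vector [2]. Conversely, $\mathrm{RIP}(s,1/2)$ with $s\ge2$ forces $m\gtrsim s\log(eN/s)$ [3, Ch. 10].

### B. Polyphase Structure

Let $G=\mathbb Z_{m_1}\times\mathbb Z_{m_2}$, with characters $\chi_\omega$, $\omega\in\widehat G$. Split each frame and mask according to pixel residues modulo $(d_1,d_2)$. This gives $L=dB$ *channels* on $G$:
$$Af=m^{-1/2}\sum_{j=1}^L\xi_j*f^{(j)}.$$
The vector $\xi\in\mathbb R^N$ is a rearrangement of $\sqrt m\,(h_1,\dots,h_B)$. Thus the masks are binary exactly when $\xi\in\{\pm1\}^N$. The transfer functions are
$$a^\xi_j(\omega)=m^{-1/2}\sum_{t\in G}\xi_j(t)\overline{\chi_\omega(t)}.$$

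From now on, norms, inner products and the mean $\operatorname{av}$ of functions on a group use the uniform probability measure. Norms on the dual group use counting measure, and $|\cdot|$ is the Euclidean norm. Put $x_j=\sqrt m f^{(j)}$ and $\widehat x_j(\omega)=\operatorname{av}(x_j\overline{\chi_\omega})$.

For a *field* $v:\widehat G\to\mathbb C^L$, define $\mathcal A_\xi v(\omega)=\sum_ja_j^\xi(\omega)v_j(\omega)$. Then
$$\|f\|_2=\|\widehat x\|,\qquad \|Af\|_2=\|\mathcal A_\xi\widehat x\|,\qquad \sum_j\|x_j\|_1=\|f\|_1/\sqrt m .$$

## III. CAKE Sensing with One Logarithm

**Theorem 1.** Let $s\ge1$ and $0<\delta<1$. Draw $h_1,\dots,h_B$ independently from one of the following distributions:

- (a) the binary distribution of Section IV-B, in which case put $\rho=33$;
- (b) the flat distribution of Section IV-A, in which case fix any $\rho>2$.

There is a constant $c_1$, depending only on $\rho$, such that if
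$$m\ge c_1\delta^{-\rho}s\log(nB),$$
then with probability at least $1-\exp(-\delta^\rho m/(c_1s))$, inequality (1) holds for all $f$ with $\|f\|_1\le\sqrt s\|f\|_2$. In particular, $A$ is $\mathrm{RIP}(s,\delta)$.

The failure probability is at most $1/(nB)$. By Section II-A, at fixed $\delta\le1/2$ the order of $m$ is optimal among all matrices when $2\le s\le N^{0.99}$. The next result also covers larger $s$.

**Theorem 2.** Let $dB\ge2$ and $m\to\infty$.

- (a) For flat masks, with probability $1-o(1)$, every $s\ge2$ for which $A$ is $\mathrm{RIP}(s,1/2)$ satisfies $m\gtrsim s\log(nB)$.
- (b) For arbitrary masks, $\mathrm{RIP}(s,1/2)$ implies $s=o(m)$.

Thus at bounded compression ratio no masks match Gaussian matrices, which allow $s$ proportional to $m$.

The bound $\delta^{-2}s^2\log(nB)$ of [1] follows the Geršgorin argument of Haupt et al. [4]. Romberg and Neelamani [5] obtained $s\log^5N$, in expectation, for concatenated Gaussian convolutions. Krahmer, Mendelson and Rauhut [6] obtained $\delta^{-2}s\log^2s\log^2N$ for a random convolution sampled on any fixed set. To our knowledge this is the best published bound for fixed sampling.

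Better bounds are known for random sampling locations, which a detector lattice does not provide. Huang, Pang and Xu [7] give the RIP with $s\log^2s\log N$ rows. Mendelson, Rauhut and Ward [8] give recovery with $s\log(eN/s)$ rows when $s\lesssim\sqrt{N/\log N}$. For randomly sampled flat unitary matrices, Burstein, Iosevich and Krause [9] recently improved the bound of Haviv and Regev [10] to $s\log(2s)\log(2eN/s)$.

As in [9], we use one entropy potential across all amplitude levels. Naming the frequency of each correction would cost an extra logarithm. Our main step avoids this by showing that most of the large spectrum of a sparse signal has a short description, shorter than Chang's lemma [11] provides. The dimension count behind it was suggested by rank bounds for design matrices [12].

## IV. Mask Designs

In both designs the channels $\xi_j$ are independent and identically distributed, so we describe one channel.

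### A. Flat Masks

Let $\xi_j=U\sigma_j$, where $\sigma_j$ has independent random signs and the columns of $U$ are the real orthonormal Fourier basis of $G$. Then $a_j^\xi(\omega)=(\pm1\pm\mathrm i)/\sqrt2$, or $\pm1$ when $\omega=-\omega$. This is a discrete version of Romberg's random phase construction [13], applied to each channel.

### B. Binary Masks

We use the following rounding lemma. Its proof combines the potential of Pesenti and Vladu [14] with the random steps of Bansal and Garg [15].

**Lemma 1.** Let $m$ be large, $1/m\le\theta\le1$, and $z\in[-1,1]^G$ with $m-|z|^2\le\theta m$. There is a random $X\in[-1,1]^G$ such that $\mathbb Ee^{u\cdot(X-z)}\le e^{C|u|^2}$ for all $u$ and, surely,
$$|X-\operatorname{sgn}X|\le3,\qquad\max_\omega|a^{X-z}(\omega)|\le C\theta^{1/4}.$$

Put $\epsilon=(\delta^{33}/c_1)^{1/4}$ and choose a prime $p\in[m,2m]$. Identify $(t_1,t_2)\in G$ with $t=t_1+m_1t_2\in\mathbb Z_p$. For an integer $M$, let $w_M=b^{-1}1_{[0,b)}*1_{[0,M-b]}$, where $b=\lceil\epsilon M\rceil$. The window $w(t)=w_{m_1}(t_1)w_m(t)$ equals one at all but $4\epsilon m$ points of $G$.

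1. Draw a standard Gaussian $g\in\mathbb R^p$, and let $y$ be $g/\epsilon$ clipped to $[-1,1]^p$.
2. Let $z$ be the point nearest to $y$ in
$$\mathcal K=\Big\{z\in[-1,1]^p:\ \max_l\Big|\sum_tz(t)e^{-2\pi\mathrm ilt/p}\Big|\le\sqrt p/\epsilon\Big\}.$$
3. Apply Lemma 1 to $wz$ on $G$, with $\theta=\max\{\sqrt\epsilon,\,1-|wz|^2/m\}$, to obtain $X$.
4. Output $\operatorname{sgn}X$, with $\operatorname{sgn}0=1$.

Projecting a Gaussian vector to obtain a partial coloring is an idea of Rothvoss [16].

## V. Conclusions

At fixed distortion, binary masks and a regular array of $O(s\log(nB))$ detectors give the full RIP. Our dependence on $\delta$ is weaker than the $\delta^{-2}$ of [1], [6], slightly so for flat masks, and we have not optimized the exponent 33. The upper inequality in (1) uses bounded transfer functions, and we do not claim it for independent binary entries. The exact rate for the best possible masks remains open when $s=N^{1-o(1)}$.

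## Appendix

Fix an integer $k\ge40$ and put $\kappa=2/k$. Constants depend only on $k$. Write $\mathrm e(t)=e^{2\pi\mathrm it}$. Besides Gaussian concentration and standard moment inequalities, we use three results.

- **Hanson–Wright [17].** If $X$ has independent centered entries bounded by one, then $|X^\top MX-\mathbb EX^\top MX|\lesssim\|M\|_F\sqrt t+\|M\|t$ with probability at least $1-2e^{-t}$.
- **Talagrand's comparison [18].** Suppose $\mathbb Ee^{u\cdot X}\le e^{D^2|u|^2}$ for all $u$, and let $\mathcal N\le\sigma|\cdot|$ be a seminorm. Then $\mathcal N(X)\lesssim D(\mathbb E\mathcal N(g)+\sigma\sqrt t)$ with probability at least $1-2e^{-t}$, where $g$ is standard Gaussian.
- **Maurey's lemma [19].** In a Hilbert space, any point in the convex hull of vectors of norm at most $a$ is within $2a/\sqrt{j+1}$ of an average of $j$ of them. The empty average is zero.

A *code* describes objects by nonempty prefix-free binary strings, and $\ell$ denotes description length. A *profile* is a finite family of frequency sets $Q_\tau$, indexed by *levels* $\tau\in2^{\mathbb Z}$. We associate with it
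$$q=\max_\tau\tau1_{Q_\tau},\qquad\text{mass}=\sum_\tau\tau^2|Q_\tau|,\qquad\text{cost}=\sum_\tau\tau^2\ell(Q_\tau).$$

In Appendices A and B, $K\ge2$ is arbitrary. Define $\Psi$ and $\eta=\Psi'$ by $\Psi(0)=\eta(0)=0$ and $\eta'(u)=\min(1,|u|/\sqrt K)^k$. Direct integration gives
$$\Psi\asymp u\eta\asymp u^2\eta',\qquad\eta^2\le2\Psi,\qquad\eta'\lesssim(\Psi/K)^{1-\kappa}\min(1,u^2/K)^\kappa.\tag{2}$$
Also $\eta'(u+h)\lesssim\eta'(u)+\eta'(h)$, and Taylor's formula gives
$$\Psi(h)+(\eta(u+h)-\eta(u))^2\lesssim\Psi(u+h)-\Psi(u)-\eta(u)h\lesssim(\eta'(u)+\eta'(h))h^2.\tag{3}$$

### A. Counting Trigonometric Polynomials

**Lemma 2.** Let $p$ be prime, $J\ge1$ an integer, and $c,\tau,w>0$. Let $Z\ge\max\{C,\log p,1/w,1/(J\tau^2),c^2J\}$ be an integer. Consider functions $g=\operatorname{Re}\sum_iz_i\chi_{\omega_i}$ on $\mathbb Z_p$, with distinct $\omega_i$ and nonzero $z_i\in c\mathbb Z[\mathrm i]$, such that
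$$\sum|z_i|\le cJ,\quad\sum|z_i|^2\le Z,\quad\|\eta(g)\|_2^2\le Z,\quad\operatorname{av}\eta'(g)\le w,\quad\min_i|\widehat{\eta(g)}(\omega_i)|\ge\tau .$$
The logarithm of their number is $\lesssim(1+wcJ/\tau)\log p+J\log Z$.

*Proof.* We locate the frequencies by looking at longer and longer progressions. At each length, only $O(wcJ/\tau)$ real parameters will need refinement.

*Choosing a progression.* Put $\lambda=Z^{-20}$. The *scales* are those $T=JZ^{100},JZ^{101},\dots$ not exceeding $p/10$. There are at most $\log p/\log Z\le Z$ of them. Let $\langle\cdot\rangle$ average over integers $|t|\le T$. We use the norm $\|d\|_*^2=\sum_i|z_i|d_i^2/(cJ)$, whose weights are at least $1/J$ and sum to at most one.

For $u,v\in\mathbb Z_p$, set
$$\theta_i=u\omega_i/p,\qquad z_i'=z_i\chi_{\omega_i}(v),\qquad b_i=\widehat{\eta(g)}(\omega_i)\chi_{\omega_i}(v),\qquad Y(t)=g(v+ut),$$
$$E_i=\sum_{l\ge0}\frac1{l!}\Big|\big\langle(t/T)^{l+1}\big(\eta(Y)\mathrm e(-\theta_it)-b_i\big)\big\rangle\Big|.$$
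We claim that some $u\ne0$ and $v$ satisfy, at every scale,
$$\langle\eta'(Y)\rangle\le2w,\qquad\|E\|_*\le\lambda^2\tau,\qquad\sup_{|a_i|\le|z_i|}\Big\langle\Big|\sum a_i\mathrm e(\theta_it)\Big|^2\Big\rangle\le Z^4.\tag{4}$$

Choose $u,v$ uniformly, so that the points $v+ut$ are pairwise independent. The first condition fails with probability at most $1/(wT)$. For the second, $\mathbb E\|E\|_*^2\lesssim Z/T\le Z^{-98}\tau^2$.

For the third, let $F\ge0$ be the Fejér kernel of order $2T$, normalized by $F(0)=1$. The supremum is $\lesssim\sum_{i,j}|z_i||z_j|F(\theta_i-\theta_j)$, whose expectation is $\lesssim Z+(cJ)^2/T\lesssim Z$. The total failure probability is therefore at most $1/p+CZ^{-2}<1$.

*Initial data.* Record $u,v$ and the following data:

- approximations $\vartheta_i$ to $\theta_i$ modulo one, within $\lambda/(JZ^{100})$, in increasing order;
- the coefficients $z_i$;
- numbers $\zeta_i$ with $|\zeta_i|=|z_i|$ and $|\zeta_i-z_i'|\le\lambda^2|z_i|$;
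- numbers $\beta_i$ with $|b_i/\beta_i-1|\le\lambda$.

This takes $O(\log p+J\log Z)$ bits. Indeed, the first item is a multiset of at most $J$ points from a grid of size $JZ^{120}$. The second takes $O(J)$ bits. For the last, $\sum|b_i|^2\le Z$ and concavity give $\sum\log(2|b_i|/\tau)\lesssim J\log Z$.

*Refinement.* Suppose $d_i=T(\theta_i-\vartheta_i)$ satisfies $|d_i|\le\lambda$ at scale $T$. The recorded data determine
$$Y_0=\operatorname{Re}\sum\zeta_i\mathrm e(\vartheta_it),\quad V_i=\operatorname{Re}\big(2\pi\mathrm i(t/T)\zeta_i\mathrm e(\vartheta_it)\big),\quad U_i=\operatorname{Re}\frac{(t/T)\mathrm e(-\vartheta_it)}{2\pi\mathrm i\beta_i\langle(t/T)^2\rangle}.$$
Expanding $\mathrm e(d_it/T)$ in a power series gives
$$\langle U_i\eta(Y)\rangle=d_i+O(\lambda^2+E_i/\tau).\tag{5}$$

On the complex disc $|s|\le2$,
$$|z_i'-\zeta_i\mathrm e(-d_is)|\lesssim\lambda|z_i|,\qquad|z_i'-\zeta_i\mathrm e(-d_is)(1+2\pi\mathrm id_is)|\lesssim\lambda^2|z_i|.$$
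Apply Cauchy's estimates and (4) to each Taylor coefficient. The root mean squares of $Y-Y_0$ and $Y-Y_0-d\cdot V$ are then $O(\lambda Z^2)$ and $O(\lambda^2Z^2)$. Since $\eta'$ is bounded and Lipschitz,
$$\eta(Y)=\eta(Y_0)+\eta'(Y_0)\,d\cdot V+H,\qquad\langle|H|\rangle\lesssim\lambda^2Z^4,\qquad\langle\eta'(Y_0)\rangle\le3w.$$
Substitute this in (5). Up to an error $O(\lambda^2)$ in $\|\cdot\|_*$,
$$d=\langle U\eta(Y_0)\rangle+Md+\langle UH\rangle,\qquad M=\langle\eta'(Y_0)UV^\top\rangle.\tag{6}$$

We have $\|U(t)\|_*\lesssim1/\tau$, and $V(t)$ has dual norm $\lesssim cJ$. So the known matrix $M$ has nuclear norm at most $D=CwcJ/\tau$ for $\|\cdot\|_*$. Write $M=M_1+M_2$ with $\operatorname{rank}M_1\le2D$ and $\|M_2\|\le1/2$.

By Maurey's lemma, $\langle UH\rangle$ can be specified within $O(\lambda Z^{-3})$ by at most $C\lambda^2Z^{14}/\tau^2\le CJZ^{-25}$ of the vectors $\pm U(t)$. Record these, and invert $I-M_2$ in (6). This places $d$ within $O(\lambda Z^{-3})$ of a known affine space of dimension at most $2D$. Since $\|d\|_*\le\lambda$, a further $O(D\log Z)$ bits specify $d'$ with $\|d-d'\|_*\lesssim\lambda Z^{-3}$.

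At most $CJZ^{-4}$ indices have $|d_i-d_i'|>\lambda/Z$. Record those indices and their $\theta_i$ exactly. We now know every $\theta_i$ within $\lambda/(ZT)$, as the next scale requires.

Each refinement has at most $\exp(CD\log Z+CJZ^{-4}\log p)$ outcomes. At the end the error is at most $10\lambda/p$, which determines the $\omega_i$. Multiplying over the scales proves the lemma. ∎

### B. The Spectrum of One Channel

**Lemma 3.** For $m\ge2$, $K\ge2$ and $0<\varepsilon<1$, there is a code for subsets of $\widehat G$ with the following property. Let $x$ be real with $\|x\|_2\le1$ and $\|x\|_1\le K^{-1/2}$. Then there are $I=\lceil1/\varepsilon\rceil$ profiles $q_i$, each of mass $\lesssim1$ and cost $\lesssim\varepsilon^{-\kappa}(\log m+K^{5\kappa})/K$, and a function $r\ge0$, such that
$$|\widehat x|\le C\Big(I^{-1}\sum_iq_i^2\Big)^{1/2}+r,\qquad\|r\|^2\lesssim\varepsilon.$$

*Proof.* We first work on $\mathbb Z_p$, with $p$ in place of $m$. Put $w=\varepsilon^{-\kappa}/K$. Let $b\ge0$ be an even function of the frequency satisfying
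$$\|b\|^2\lesssim1/\varepsilon,\qquad\max\{\operatorname{av}\Psi(F):F\text{ real},\ |\widehat F|\le b\}=1.\tag{7}$$
Steps 1–3 produce an even profile of the required mass and cost with $\sum bq\ge1/16$.

*Step 1: choosing levels.* Let $\Phi(y)=\operatorname{av}\Psi^*(y)$, where $\Psi^*$ is the convex conjugate. For $\sigma\ge0$ define
$$V(\sigma)=\max_{y\text{ real}}\Big\{\sum b\,(|\widehat y|-\sigma)_+-\tfrac14\sum(|\widehat y|-\sigma/8)_+^2-\Phi(y)\Big\}.$$
The first term is convex and the others are differentiable. A maximizer therefore satisfies $y=\eta(f)$, where
$$\widehat f=\widehat F-\tfrac12(|\widehat y|-\sigma/8)_+\operatorname{sgn}\widehat y,\qquad\widehat F=b\,1_{|\widehat y|>\sigma}\operatorname{sgn}\widehat y.$$
By conjugacy and (7),
$$\operatorname{av}\Psi(f)=\langle f,y\rangle-\Phi(y)\le\langle F,y\rangle-\Phi(y)\le1.$$
Now (2) gives $\|y\|_2^2\le2$, hence $\|f\|_2^2\lesssim1/\varepsilon$. With Hölder's inequality it also gives
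$$\operatorname{av}\eta'(f)\lesssim w,\qquad\|y\|_1\lesssim\sqrt w,\qquad\langle F,y\rangle\le1+\langle f,y\rangle\lesssim1.\tag{8}$$

Thus $V$ is Lipschitz and vanishes for large $\sigma$. Testing with $y=\eta(F_0)$, where $F_0$ attains (7), gives $V(0)\ge1/2$. Wherever $V$ is differentiable,
$$-V'(\sigma)\le\sum_{|\widehat y|>\sigma}b-\tfrac1{16}\sum(|\widehat y|-\sigma/8)_+.\tag{9}$$

For each dyadic $\tau$ with $V(\tau)>V(2\tau)$, choose $\sigma\in(\tau,2\tau)$ with $-\tau V'(\sigma)\ge V(\tau)-V(2\tau)$. Put $\beta_\tau=\sigma\sum_{|\widehat y|>\sigma}b$. By (8) and (9),
$$V(\tau)-V(2\tau)\le\beta_\tau\lesssim1,\quad\tau\lesssim\sqrt w,\quad\|\widehat f\|_1\lesssim\beta_\tau/\tau,\quad\#\{|\widehat y|\ge\sigma/6\}\lesssim\beta_\tau/\tau^2.\tag{10}$$
Keep finitely many levels so that $1/4\le\sum\beta_\tau\lesssim1$.

*Step 2: discretizing.* Fix one such level. Put $\gamma=K^{-2\kappa}$ and $c=c_0\gamma^2\tau/w$, with $c_0$ a small constant. Take one frequency from each pair $\pm\omega$ with $|\widehat y(\omega)|\ge\sigma/8$. Among all $g=\operatorname{Re}\sum z_\omega\chi_\omega$ on these frequencies with $z_\omega\in c\mathbb Z[\mathrm i]$, minimize
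$$D(g)+\frac{\gamma\tau}{100}\sum\big(|\operatorname{Re}z_\omega|+|\operatorname{Im}z_\omega|\big),\qquad D(g)=\operatorname{av}\big(\Psi(g)-\Psi(f)-y(g-f)\big).$$

To bound the minimum, round the real and imaginary parts of the coefficients of $f$ independently and without bias to adjacent multiples of $c$. This preserves their $\ell_1$ norm in expectation. At each point the error $h$ has variance at most $v=Cc\beta_\tau/\tau$, and $v+c^2\lesssim\gamma^2K$. Rosenthal's inequality gives
$$\mathbb E\Psi(h)\lesssim K^{-k/2}v(v+c^2)^{k/2}\lesssim vK^{-4}.$$
By (3) and (8), $\mathbb ED(f+h)\lesssim vw\lesssim\gamma^2\beta_\tau$. The minimizer therefore satisfies
$$D(g)\lesssim\gamma\beta_\tau,\qquad\sum|z_\omega|\lesssim\beta_\tau/\tau.$$
From (2) and (3) we deduce
$$\|\eta(g)-y\|_2^2\lesssim\beta_\tau,\qquad\operatorname{av}\eta'(g)\lesssim w+(\gamma/K)^{1-\kappa}\lesssim w,\qquad\sum|z_\omega|^2\le2\|g\|_2^2\lesssim K.$$
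The last bound uses that $z_0$ is real, by minimality.

Now change one $z_\omega$ by $\pm c$ or $\pm\mathrm ic$. Minimality and (3) bound the real and imaginary parts of $\widehat{\eta(g)}(\omega)-\widehat y(\omega)$ by $\tau/100+Ccw\le\tau/50$. Hence $|\widehat{\eta(g)}|\ge\tau/16$ at every frequency of $g$. Moreover, the set
$$Q_\tau=\{|\widehat{\eta(g)}|\ge\tau/2\}$$
contains $\{|\widehat y|>\sigma\}$. By (10) and Parseval's identity, $|Q_\tau|\lesssim\beta_\tau/\tau^2$. The profile thus has bounded mass, and $\sum bq\ge\frac14\sum\beta_\tau\ge1/16$.

*Step 3: the cost.* For $\tau\le\sqrt w/p$, list $Q_\tau$ directly, at total cost $O(w)$. At each of the $O(\log p)$ other levels, apply Lemma 2 with $\tau/16$, $Cw$,
$$J=\big\lceil C(\beta_\tau+1/\log p)/(c\tau)\big\rceil,\qquad Z=\lceil CK\log p\rceil.$$
Describe $Q_\tau$ by $\tau$, $J$ and the index of $g$. Since $\sum\tau^2\lesssim w$ and $\sum\tau^2J\lesssim w/\gamma^2$, the cost is
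$$\lesssim w\log p+wK^{4\kappa}\log Z\lesssim w(\log p+K^{5\kappa}).$$

*Step 4: duality.* Consider all even profiles with these mass and cost bounds and with levels $\lesssim\sqrt w$. Choose $\bar q$ in their closed convex hull to minimize the norm of $r=(|\widehat x|-C_1\bar q)_+$. Optimality gives $\sum rq\le\sum r\bar q$ for each such profile, so
$$\sum r|\widehat x|\ge\|r\|^2+C_1\sum rq.\tag{11}$$
Suppose $\|r\|^2>\varepsilon$. Let $b$ be the multiple of $r$ satisfying the normalization in (7). With $\widehat F=b\operatorname{sgn}\widehat x$,
$$\sum b|\widehat x|=\langle F,x\rangle\le\sqrt K\|x\|_1+\|F1_{|F|>\sqrt K}\|_2\le C_2.$$
Then (11) gives $\|b\|^2\le C_2^2/\varepsilon$ and $\sum bq\le C_2/C_1$ for every such profile. Taking $C_1=17C_2$ contradicts Steps 1–3. Hence $|\widehat x|\le C\,\mathbb Eq+r$ for a random profile $q$ and some $r$ with $\|r\|^2\le2\varepsilon$.

*Step 5: passing to $G$.* Extend a function $x$ on $\mathbb Z_M$ by zero to $x'$ on $\mathbb Z_{M'}$, where $2M\le M'\le6M$. For $0\le\phi<1$, the function $\mathrm e(-\phi t)$ on $[0,1/2]$ has a 1-periodic extension with uniformly bounded $C^2$ norm. Its Fourier series gives
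$$|\widehat x(\omega)|\lesssim\sum_{h\in\mathbb Z}(1+h^2)^{-1}\big|\widehat{x'}(\lfloor M'\omega/M\rfloor+h)\big|.$$
Use this in the two coordinates of $G$, with $M'$ a power of two and a power of three respectively. The resulting group is cyclic, and one more application reaches a prime $p\lesssim m$.

Thus $|\widehat x|\lesssim\mathbb E|\widehat{x'}\circ\pi|$ for a random injection $\pi$ that takes $O(\log m)$ bits to describe. Pulling profiles back by $\pi$ does not increase mass and adds $O(w\log m)$ to the cost. Finally, replace $\mathbb Eq$ by an average of $I$ profiles using Maurey's lemma, and apply Cauchy–Schwarz. ∎

### C. The Spectrum of All Channels

Henceforth $K=m/s$, and $\Lambda$ is a sufficiently small number with $\log N\le\Lambda K$. Put
$$R=C\log(1/\Lambda),\qquad\Gamma=\Lambda^{1-8\kappa},\qquad\mathcal T=\Big\{x:\|\widehat x\|=1,\ \sum_j\|x_j\|_1\le K^{-1/2}\Big\}.$$
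We use the levels from $\tau_+\in[K^{-1/2},2K^{-1/2})$ down to $\tau_-\in(m^{-1/2}/2,m^{-1/2}]$. A profile on these levels is *admissible* if $Q_{\tau_-}=\widehat G$, its mass is at most $R$, and its cost is at most $\Gamma$.

**Lemma 4.** There is a code with the following property. For every $x\in\mathcal T$ and every finite measure $\mu$ on $\widehat G$, there are an admissible $q$, a function $r$ with $\|r\|\lesssim\Lambda$, and a set $\Omega$ with $\mu(\Omega)\le4\Lambda\mu(\widehat G)$, such that each $\omega\notin\Omega$ admits a decomposition
$$\widehat x(\omega)=v+v',\qquad|v|\le2q(\omega),\qquad\sum_j|v_j'|\le r(\omega).\tag{12}$$

*Proof.* Order the channels so that $\|x_j\|_1\le K^{-1/2}/j$. Put $\alpha_j=\|x_j\|_2^2+j^{-3/2}$, so that $\sum\alpha_j\le4$. Apply Lemma 3 to $x_j/\sqrt{\alpha_j}$ with $K_j=K\sqrt j$ and $\varepsilon_j=(\Lambda/j)^2$. We get $|\widehat x_j|\le u_j+r_j$, where $r=\sum r_j$ has norm $\lesssim\Lambda$ and
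$$\sum_ju_j^2\le W:=\sum_\nu\sigma_\nu^21_{Q_\nu},\qquad\sum_\omega W\lesssim1.$$
Here $\nu$ specifies a channel $j$, one of its $I_j$ profiles and a level $\tau'$, and $\sigma_\nu^2=C\alpha_j\tau'^2/I_j$.

We merge these sets at random. Let $P=10\log(1/\Lambda)$. At a level $\tau>\tau_-$, discard all $\nu$ with $\sigma_\nu^2<\tau^2/(10j^2I_j)$. Their total weight is below $\tau^2/2$. Give each remaining set an independent Poisson multiplicity of mean $P\sigma_\nu^2/\tau^2$. Let $Q_\tau$ consist of the frequencies with total multiplicity at least two, and put $Q_{\tau_-}=\widehat G$.

If $W(\omega)\ge\tau^2$, then $\omega\in Q_\tau$ with probability at least $1-\Lambda$. Since also $|\widehat x(\omega)|\le\tau_+$, each $\omega$ satisfies (12) with probability at least $1-\Lambda$. Next,
$$\sum_{\tau>\tau_-}\tau^2\,\mathbb P(\omega\in Q_\tau)\le\sum_\tau\tau^2\min\{1,(PW(\omega)/\tau^2)^2\}\lesssim PW(\omega),$$
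so the expected mass is $O(P)$.

Describe $Q_\tau$ by listing, for each selected $\nu$, the index $j$, the description of $Q_\nu$, and whether its multiplicity exceeds one. Summing over $\tau$, the expected cost is
$$\lesssim\frac1K+P\sum_\nu\log^2(j/\Lambda)\,\sigma_\nu^2\ell(Q_\nu)\lesssim\frac1K+P\sum_j\alpha_j\log^2(j/\Lambda)(j/\Lambda)^{2\kappa}\frac{\log m+K_j^{5\kappa}}{K_j}.$$
This is $O(P^3\Lambda^{1-7\kappa})$, hence at most $\Gamma/4$. Apply Markov's inequality to the mass, the cost and $\mu(\Omega)$. ∎

### D. Approximating the Spectrum

Let $\mathcal X\subset\mathcal T$ be an $N^{-2}$-net for the norm $\sum_j\|x_j\|_1$, of size at most $(3N^2)^N$. A *pair* consists of $x\in\mathcal X$ and an admissible $q$. There are fewer than $2^{N^3}$ pairs. Put $E_\tau=\{q=\tau\}$, and choose $l_*$ with $2^{-l_*}\asymp\sqrt\Lambda$.

We describe pairs by messages, one per level in decreasing order, each including the description of $Q_\tau$. Their cost is $\sum\tau^2(\text{length at level }\tau)$. The messages through level $\tau$ form a *transcript*, of length $B_\tau$. With a stop bit at each level the transcripts are prefix-free, so $\sum2^{-B_\tau}\le1$ over all of them. By geometric summation, $\sum_\tau\tau^2B_\tau$ is at most a constant times the cost.

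**Lemma 5.** For each pair and $0\le l\le l_*$, there is a field $p^l$ with $|p^l-\widehat x|\le2^{-l}q$. It has messages of cost $\lesssim4^l\Gamma$ whose transcript through $\tau$ determines $p^l$ on $E_\tau$. Moreover, the seminorm
$$\mathcal N(\xi)=\max_{\text{pairs}}\|\mathcal A_\xi(\widehat x-p^{l_*})\|$$
has expectation $O(\sqrt\Gamma)$ when $\xi$ is standard Gaussian.

*Proof. The potential.* On $\{\pm\}\times\{1,\dots,L\}\times G$, let $\phi_\omega(\pm,j,t)=\pm\overline{\chi_\omega(t)}e_j$. For a probability measure $\nu$ on this set, put $y_\nu(\omega)=K^{-1/2}\mathbb E_\nu\phi_\omega$. There is a $\nu_x$ with $y_{\nu_x}=\widehat x$. We start with $\nu$ uniform, so that $\mathrm{KL}(\nu_x\|\nu)\le\log(2N)$.

Call $g\in\mathbb C^L$ *tame* if $\mathbb E_\nu e^{|g_j|^2/2}\le4$. Then $Y=\operatorname{Re}(g\cdot\phi_\omega)$ satisfies $\log\mathbb E_\nu e^{\lambda(Y-\mathbb E_\nu Y)}\le C\lambda^2$. Suppose $\operatorname{Re}\,g\cdot(\widehat x-y_\nu)(\omega)\ge\theta\ge0$. Reweighting $\nu$ by $e^{\lambda Y}$ lowers the divergence by at least $\lambda\sqrt K\theta-C\lambda^2$. We take $\lambda=\sqrt K\theta/(2C)$ and call this an *update of size $\theta$*. Any sequence of updates satisfies
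$$\sum\theta^2\lesssim\Lambda.\tag{13}$$

*The approximants.* Visit the frequencies in a fixed order within decreasing levels. Use a stream of independent uniform vectors in $\{\pm1,\pm\mathrm i\}^L$, all of which are tame. While $|\widehat x(\omega)-y_\nu(\omega)|>2^{-l}q(\omega)$, read vectors until one permits an update of size $2^{-l}q(\omega)/4$, and make that update. When the loop ends, set $p^l(\omega)=y_\nu(\omega)$.

By Paley–Zygmund, each read succeeds with probability bounded below. If $T_\tau$ vectors are read at level $\tau$, then (13) gives $\mathbb E\sum\tau^2T_\tau\lesssim4^l\Lambda$. Record the number of reads at each frequency and which ones succeeded. Since
$$\log\binom{|E_\tau|+T_\tau}{T_\tau}\le T_\tau\log(1/\Lambda)+\Lambda(|E_\tau|+T_\tau),$$
the total cost is $O(4^l\Gamma)$ with probability at least $1/2$. By a union bound, we may fix $N^3$ streams so that every pair succeeds with one of them. Naming the stream in the first message costs $O(\Lambda)$.

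*The remainder.* Let $g(\omega)\in\mathbb C^L$ be independent standard complex Gaussian vectors. For Gaussian $\xi$, the field $a^\xi$ has the law of $(g(\omega)+\overline{g(-\omega)})/\sqrt2$. It therefore suffices to treat $g$ in place of $a^\xi$.

Write $p=p^{l_*}$ and $\alpha=2^{-l_*}$, and visit the frequencies again from uniform $\nu$. At $\omega\in E_\tau$, first replace $\nu$ by the minimizer of $\mathrm{KL}(\cdot\|\nu)$ on the convex set
$$\{\nu':|y_{\nu'}(\omega)-p(\omega)|\le\alpha\tau\}.$$
This set contains $\nu_x$, so the divergence from $\nu_x$ does not increase [20].

Put $y=y_\nu(\omega)$, and let $g'$ be the tame vector nearest to $g(\omega)$. Record the maximizing $\zeta$ and the integer
$$k_\omega=\Big\lfloor\max_{\zeta\in\{\pm1,\pm\mathrm i\}}\operatorname{Re}\,\zeta g'\cdot(\widehat x(\omega)-y)/(\alpha\tau)\Big\rfloor.$$
Then use $\zeta g'$ for an update of size $k_\omega\alpha\tau$. By (13), $\sum q^2k_\omega^2\lesssim1$, so these records add $O(R)$ to the cost. Also,
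$$|g(\omega)\cdot(\widehat x-p)(\omega)|\lesssim\alpha\tau(X_\omega+k_\omega+1),\qquad X_\omega=\frac{|g(\omega)\cdot(y-p(\omega))|}{\alpha\tau}+|g(\omega)-g'|.$$

Fix any transcript, including the new records, and replay it. If a projection is impossible, set all remaining $X_\omega$ to zero. The current $\nu$ depends only on earlier Gaussian vectors. Given these, $g(\omega)$ is tame with probability at least $1/2$, by Markov's inequality. Gaussian concentration then gives $\mathbb E[e^{X_\omega^2/C}\mid\text{past}]\le e$.

A union bound over transcripts shows that, with probability at least $3/4$, all of them satisfy $\sum_{E_\tau}X_\omega^2\lesssim|E_\tau|+B_\tau$. On this event every pair satisfies
$$\sum_\omega|g(\omega)\cdot(\widehat x-p)(\omega)|^2\lesssim\alpha^2(R+\Gamma/\alpha^2)\lesssim\Gamma.$$
The mean of a Gaussian seminorm is at most a constant times its $3/4$-quantile, which finishes the proof. ∎

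### E. Analysis of the Binary Masks

*Proof of Lemma 1.* Let $b_1,\dots,b_{4m}$ be the vectors $\pm\operatorname{Re}\chi_\omega$ and $\pm\operatorname{Im}\chi_\omega$. We run a walk $X$ from $z$. With $y_i=b_i\cdot(X-z)$ and $\beta=\theta^{1/4}$, define
$$\Phi(y)=\min_{\mu>\max y_i}\Big\{\mu+\sum_i\frac{\beta^2}{\mu-y_i}\Big\}.$$
Then $\Phi(y)\ge\max y_i$ and $\Phi(0)=4\beta\sqrt m$. At the minimum, the numbers $r_i=\beta^2/(\mu-y_i)^2$ sum to one. Keeping $\mu$ fixed shows that, for $\max|h_i|\le\beta/2$,
$$\Phi(y+h)\le\Phi(y)+\sum r_ih_i+\frac2\beta\sum r_i^{3/2}h_i^2.$$

Put $\lambda=m^{-2}$ and call a coordinate *free* if $|X_t|\le1-\lambda$. Continue while there are $J\ge8$ free coordinates. Restricting all vectors to them, let $W$ be the space orthogonal to:

- $X$ and $\sum r_ib_i$;
- each $b_i$ with $r_i>4/J$;
- the eigenvectors of $\sum r_ib_ib_i^\top$ with eigenvalue above four.

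Then $\dim W\ge J/4$. There is a positive semidefinite $\Sigma$ of trace one, with range in $W$, such that $\Sigma\preceq4\operatorname{diag}\Sigma$. Otherwise, separation gives a positive definite $Y$ with $v^\top Yv>4v^\top(\operatorname{diag}Y)v$ on $W\setminus\{0\}$. Rescaled to have unit diagonal, $Y$ would have trace $J$ and at least $J/4$ eigenvalues above four, which is impossible.

Choose a unit eigenvector of $\Sigma$ with probability equal to its eigenvalue. Let the step $D$ be $\pm\lambda$ times this vector, with a random sign. The step lowers $m-|X|^2\le2J$ by $\lambda^2$ and raises $\Phi$ by at most $16\lambda^2/(\beta\sqrt J)$. So the walk ends, with
$$\Phi\lesssim\beta\sqrt m+\sqrt{\theta m}/\beta\lesssim\theta^{1/4}\sqrt m,\qquad|X-\operatorname{sgn}X|\le3.$$

Suppose $\max|u_t|\le1/64$, and let $F=\sum(u_tX_t-32u_t^2X_t^2)$. Its increment is $u'\cdot D-32\sum u_t^2D_t^2$, with $|u_t'|\le2|u_t|$. Averaging first over the sign,
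$$\mathbb Ee^{\text{increment}}\le1+\mathbb E(u'\cdot D)^2-16\sum u_t^2\,\mathbb ED_t^2\le1.$$
Thus $\mathbb Ee^{u\cdot(X-z)}\le e^{32|u|^2}$. For general $u$, each larger coordinate contributes at most $2|u_t|\le128u_t^2$ to the exponent. ∎

We record a consequence of Parseval's identity. For a field with $|v|\le\tau1_E$, the linear map $\xi\mapsto\mathcal A_\xi v$ has
$$\text{operator norm}\le\tau,\qquad\text{Frobenius norm}=\|v\|\le\tau\sqrt{|E|}.\tag{14}$$

**Lemma 6.** Let $\xi$ collect the vectors $X$ from Step 3 of Section IV-B over all channels, and let $\sigma=\operatorname{sgn}g$ on $G$. Then $\max|a_j^\xi(\omega)|\lesssim\epsilon^{-2}$, and $\xi=\sigma+\Delta_1+\Delta_2+\Delta_3$. Each $\Delta=\Delta_i$ satisfies $\mathbb Ee^{u\cdot\Delta}\le e^{C|u|^2/\epsilon^2}$. For each fixed field $|v|\le\tau1_E$ and $t\ge1$, with probability at least $1-2e^{-t}$,
$$\|\mathcal A_\Delta v\|\lesssim\tau\big(\epsilon^{1/8}\sqrt{|E|}+\sqrt t/\epsilon\big).\tag{15}$$
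For $\Delta_3$ these statements hold conditionally on the Gaussian vectors, outside an event of probability at most $Le^{-\epsilon^3m/8}$.

*Proof. Bounded spectrum.* For real $\beta$, the function $w_M(t)\mathrm e(\beta t)$ is a normalized convolution of two modulated intervals. By Cauchy–Schwarz, its Fourier coefficients on any cyclic group of order at least $M$ have absolute sum at most $\epsilon^{-1/2}$.

Write $\chi_\omega=\mathrm e(\beta t_1)\mathrm e(\omega_2t/m)$ and apply this first on $\mathbb Z_{m_1}$, then on $\mathbb Z_p$. The coefficients of $w\chi_\omega$ on $\mathbb Z_p$ have absolute sum at most $1/\epsilon$. Since $z\in\mathcal K$, we get $|a^{wz}|\lesssim\epsilon^{-2}$. Lemma 1 adds $O(1)$.

*The projection moves little.* We use Spencer's entropy argument [21]. For a random sign vector on $\mathbb Z_p$, round the real and imaginary parts of its Fourier sums to multiples of $\sqrt p/\epsilon$. By Hoeffding's inequality, each rounded value has entropy at most $\epsilon^2$. So some set $\mathcal C$ of probability at least $e^{-2\epsilon^2p}$ has all rounded values in common. Half the difference of any two elements of $\mathcal C$ lies in $\mathcal K$.

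By the bounded differences inequality, the mean Hamming distance to $\mathcal C$ is at most $\epsilon p$. Apply this to $\operatorname{sgn}g$ and to its negative. Together with $\mathbb E|y-\operatorname{sgn}g|^2\le\epsilon p$, it gives
$$\mathbb E|z-y|^2\lesssim\epsilon p.\tag{16}$$

*The three terms.* Put $\Delta_1=wy-\sigma$, $\Delta_2=w(z-y)$ and $\Delta_3=X-wz$.

The entries of $\Delta_1$ are independent, symmetric and bounded by one, with average variance $O(\epsilon)$ in each channel. Hoeffding's lemma, Hanson–Wright and (14) give the claims for $\Delta_1$.

The vector $z-y$ is an odd, $\epsilon^{-1}$-Lipschitz function of $g$. Its law is invariant under the affine group of $\mathbb Z_p$, so its covariance is scalar on vectors of mean zero. By (16) that scalar is $O(\epsilon)$. On constant vectors the covariance is at most $\epsilon^{-2}$. Independence of the channels gives
$$\mathbb E\|\mathcal A_{\Delta_2}v\|^2\lesssim\epsilon\tau^2|E|+\tau^2/\epsilon^2.$$
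Gaussian concentration now gives the claims for $\Delta_2$.

The quantity $1-|wz|^2/m$ has mean $O(\sqrt\epsilon)$ and is $2/(\epsilon\sqrt m)$-Lipschitz in $g$. Outside the stated event, $\theta\lesssim\sqrt\epsilon$ in every channel. Lemma 1 then bounds the terms of $\|\mathcal A_{\Delta_3}v\|^2$ involving a single channel by $C\epsilon^{1/4}\|v\|^2$ in total.

Let $M$ be the real matrix of this quadratic form. The remaining terms sum to
$$S=4\,\mathbb E_I\,\Delta_{3,I}^\top M_{I,I^c}\Delta_{3,I^c},$$
where $I$ is a uniformly random set of channels. By Jensen's inequality and Lemma 1, we may bound $\mathbb Ee^{\lambda S}$ by replacing the two independent vectors in turn by constant multiples of Gaussian vectors. This gives $\mathbb Ee^{\lambda S}\le e^{C\lambda^2\|M\|_F^2}$ for $|\lambda|\,\|M\|\le1/C$. By (14), $S\lesssim\tau^2(\sqrt{|E|t}+t)$ with probability at least $1-e^{-t}$, and (15) follows. ∎

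### F. Proof of the RIP

*Proof of Theorem 1.* Choose $k$ so that $\rho(1/2-8\kappa)\ge1$, and put $\Lambda=\delta^\rho/c_1$. In the binary case this gives $\epsilon=\Lambda^{1/4}$. Let $u=C\Lambda K$ with $C$ large.

*Trimming.* For each pair we define two families $(v,v^0,\dots,v^{l_*})$.

- For the *lower family*, let $I=\{|p^0|\le5q\}$. Put $v=\widehat x1_I$ and $v^l=p^l1_I$.
- For the *upper family*, let $b(\omega)$ have least $\ell_1$ norm subject to $|p^0(\omega)-b(\omega)|\le3q(\omega)$, with ties broken by a fixed rule. Put $v=\widehat x-b$ and $v^l=p^l-b$.

Set $v^{-1}=0$. In both cases,
$$|v^l|\lesssim q,\qquad|v^l-v^{l-1}|\lesssim2^{-l}q,\qquad\|v-v^{l_*}\|\lesssim\sqrt\Gamma,\qquad\|\mathcal A_\xi(v-v^{l_*})\|\le\mathcal N(\xi).$$
On $E_\tau$, the fields $v^l$ and $v^{l-1}$ are determined by $l$ and the transcripts of $p^0,\dots,p^l$. Let $t_{l,\tau}$ be $u$ plus the total length of this description. Then
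$$\sum_\tau\tau^2t_{l,\tau}\lesssim4^l\Gamma,$$
and the sum of $e^{-t_{l,\tau}}$ over all descriptions is $O(e^{-u})$.

*Independent signs.* Suppose first that $\xi$ is an orthogonal image of independent signs. Apply Hanson–Wright on $E_\tau$ to
$$\operatorname{Re}\big\langle\mathcal A_\xi(v^l-v^{l-1}),\,\mathcal A_\xi(v^l+v^{l-1})\big\rangle.$$
By (14), outside probability $O(e^{-u})$, all these forms deviate from their means by $\lesssim2^{-l}\tau^2(\sqrt{|E_\tau|t_{l,\tau}}+t_{l,\tau})$. Summing gives
$$\big|\|\mathcal A_\xi v^{l_*}\|^2-\|v^{l_*}\|^2\big|\lesssim\sum_{l\le l_*}\big(\sqrt{R\Gamma}+2^l\Gamma\big)\lesssim\Lambda^{1/2-8\kappa}.$$
Lemma 5 and Talagrand's comparison give $\mathcal N(\xi)\lesssim\sqrt\Gamma$ outside probability $2e^{-u}$. Hence every trimmed field with $\|v\|\ge1/2$ satisfies
$$\big|\|\mathcal A_\xi v\|-\|v\|\big|\lesssim\Lambda^{1/\rho}.\tag{17}$$
This applies to flat masks and to the vector $\sigma$ of Lemma 6.

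*Binary masks.* Apply (15) to each $(v^l-v^{l-1})1_{E_\tau}$ with $t=t_{l,\tau}$, and apply Talagrand's comparison to $\mathcal N(\Delta_i)$. Uniformly over trimmed fields,
$$\|\mathcal A_{\Delta_i}v\|\lesssim\epsilon^{1/8}\sqrt R+R\sqrt\Gamma/\epsilon\lesssim\Lambda^{1/33}.$$
So (17) also holds for the vector $\xi$ of Lemma 6. In both designs, the total failure probability is at most $Ce^{-u}+Le^{-\Lambda^{3/4}m/8}\le e^{-\Lambda K}$, and
$$\max_{j,\omega}|a_j^\xi(\omega)|\lesssim\Lambda^{-1/2}.\tag{18}$$

*Removing the trimming.* Fix $\xi$ satisfying (17) and (18), and let $x\in\mathcal X$. Apply Lemma 4 with
$$\mu(\omega)=|\widehat x(\omega)|^2+\frac{|\mathcal A_\xi\widehat x(\omega)|^2}{1+\|\mathcal A_\xi\widehat x\|^2}.$$
The resulting $q$ may depend on $\xi$, since (17) holds for all pairs. We have $\mu(\Omega)\le8\Lambda$.

For the lower family, $|\widehat x|>4q$ outside $I$. Outside $I\cup\Omega$, (12) then gives $|\widehat x|\le2r$. Thus $\|v-\widehat x\|\lesssim\sqrt\Lambda$, and
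$$\|\mathcal A_\xi\widehat x\|\ge\|\mathcal A_\xi v\|\ge1-C\Lambda^{1/\rho}.$$

For the upper family, (12) gives $\sum_j|b_j|\le r$ outside $\Omega$. Wherever $b\ne0$, we have $|\widehat x|>2q$ and $|v|\le4q$, so $|b|\le3|\widehat x|$. Again $\|v-\widehat x\|\lesssim\sqrt\Lambda$. By (18),
$$\|\mathcal A_\xi\widehat x\|^2\le\big(\|\mathcal A_\xi v\|+C\Lambda^{-1/2}\|r\|\big)^2+8\Lambda\big(1+\|\mathcal A_\xi\widehat x\|^2\big).$$
Hence $\|\mathcal A_\xi\widehat x\|\le1+C\Lambda^{1/\rho}$.

Passing from $\mathcal X$ to $\mathcal T$ changes these bounds by $O(1/N)$. In the binary case, Step 4 changes each column of $A$ by at most $3/\sqrt m$ in norm. It therefore changes $\|Af\|_2$ by at most $3\sqrt\Lambda$ when $\|f\|_1\le\sqrt s$. Since $\Lambda^{1/\rho}=\delta c_1^{-1/\rho}$, taking $c_1$ large proves (1). ∎

### G. Proof of the Lower Bounds

*Proof of Theorem 2.* Splitting a complex vector into blocks of $s$ entries of decreasing size shows that $\mathrm{RIP}(s,1/2)$ implies
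$$\|Af\|_2\ge\|f\|_2/\sqrt2-3\|f\|_1/\sqrt s.\tag{19}$$

Suppose a unit vector $(c,c')\in\mathbb C^2$ satisfies $|ca_1+c'a_2|\le1/2$ on an arithmetic progression of $2l-1$ distinct frequencies. Let $F$ be the modulated Fejér kernel with that spectrum, so that $\|F\|_1=1$ and $\|F\|_2^2\gtrsim l$. Applying (19) to the video with channels $(cF,c'F,0,\dots,0)$ gives $s\lesssim m/l$. It remains to find such progressions. Assume $m_1\ge\sqrt m$.

For (a), take $l=\lfloor(\log m)/20\rfloor$. The frequencies $(\omega_1,0)$ with $0<\omega_1<m_1/2$ contain $\gtrsim\sqrt m/\log m$ disjoint runs of length $2l-1$. Independently, each run has $a_1=a_2$ throughout with probability at least $16^{-l}\ge m^{-1/5}$. So with probability $1-o(1)$ one run does, and $m\gtrsim s\log m$. Section II-A gives $m\gtrsim s\log L$. Adding these proves (a).

For (b), the columns of $A$ have squared norm at most two. At least half of the frequencies therefore satisfy $|a_1|^2+|a_2|^2\le8$. Partition this ball of $\mathbb C^2$ into boundedly many cells of diameter at most $1/2$. One cell receives a proportion, bounded below, of the frequencies on some line parallel to the first axis.

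By Szemerédi's theorem [22], sets of fixed positive density in long intervals contain arbitrarily long arithmetic progressions. Choose $(c,c')$ to annihilate one point of the cell. Then $s\lesssim m/l$ with $l\to\infty$. ∎
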